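\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}

\newcommand{\KL}{\mathop{\mathrm{KL}}\nolimits}
\newcommand{\AV}{\mathop{\mathrm{AVaR}}\nolimits}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\un}{\mathsf u}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Displacement convex divergences that do not need the normalising constant: a classification on log-concave targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among $f$-divergences and among Bregman divergences, only the Kullback--Leibler (KL) divergence has gradient flows that ignore the normalising constant of the target. We ask what happens when no functional form is prescribed. We consider finite divergences between densities with bounded support and bounded logarithm, which are defined in every dimension, are unchanged by translations and by adding a uniform coordinate, and satisfy a mild continuity condition. Suppose that such a divergence does not need the normalising constant, and that it is displacement convex for every log-concave target in every dimension. We prove that on log-concave targets it is a multiple of a law-invariant convex risk measure of the log-density ratio, and that every such risk measure occurs. On these targets, reparametrisation invariance and data processing are therefore consequences of convexity. Up to scale, KL is the smallest member of the family and the only one that is convex under mixtures. The classification fails if convexity is required only up to a fixed dimension.
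\end{abstract}

\section{Introduction}

Many samplers are built by choosing a divergence $D(\mu|\pi)$ from the target $\pi$ and following its gradient flow. The usual choice is the reverse Kullback--Leibler divergence, and two of its properties explain this. First, its gradient can be computed from an unnormalised version of $\pi$. Second, it is convex along Wasserstein geodesics when $\pi$ is log-concave \citep{mccann}, which gives a well-posed flow with convergence guarantees \citep{jko,ags}. One would like to know which other divergences have both properties, and whether any of them penalises missed mass more heavily than KL does.

The first property has been studied one family at a time. \citet[Theorem 3.1]{chen} show that it singles out KL among $f$-divergences. \citet{crucinio} shows the same for Bregman divergences, considers a relaxed condition in which the flow may change by a constant factor, and points out that kernel discrepancies fall outside both results. Uniqueness is in fact lost as soon as one leaves these families, as R\'enyi divergences \citep{li} and importance weighted bounds \citep{burda} show. The second property has mostly been studied for integral functionals \citep{mccann,lott,ohta}. Axiomatic treatments of inference \citep{shore,csiszar,tresor} postulate separability or consistency under changes of variables, and arrive at integral divergences.

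In this paper we assume neither a formula nor invariance under changes of variables. Theorem~\ref{thm:main} shows that, under the basic requirements of Definition~\ref{def:div}, a divergence with both properties in every dimension satisfies
\[
D(\mu|\pi)=a\,\rho\Big(\log\frac{\mu(X)}{\pi(X)}\Big),\qquad X\sim\mu,
\]
for all log-concave $\pi$, where $a>0$ and $\rho$ is a law-invariant convex risk measure. Conversely, every such $\rho$ gives a divergence with both properties. The expectation gives KL. On log-concave targets every member of the family is at least $a\KL$, and it charges exactly as much as $a\KL$ for discarding a region of the target. Multiples of KL are the only members that are convex in $\mu$ in the ordinary sense (Corollary~\ref{cor:main}). Section~\ref{sec:alt} gives the corresponding classification under the relaxed condition, shows that the main hypotheses cannot be dropped, and treats score-based discrepancies separately. Since we assume displacement convexity and \citet{chen} and \citet{crucinio} do not, our theorem does not imply theirs.

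The converse half of Theorem~\ref{thm:main} is an application of McCann's argument. The work lies in the direct half, where invariance has to be extracted from convexity. We use an idea of \citet[Section 9]{css}, namely that collision-free motions are locally optimal. \citet{lacker} gave a different correspondence between law-invariant risk measures and divergences, through convex duality. His divergences are convex in $\mu$, so his family and ours share only the multiples of KL.

\subsection*{Notation}
For a Borel function $\gamma:\R^d\to[0,\infty)$ let $S_\gamma=\{\gamma>0\}$. We write $\Gamma_d$ for the set of $\gamma$ such that $S_\gamma$ is bounded with positive Lebesgue measure and $\log\gamma$ is bounded on $S_\gamma$. Functions that agree almost everywhere are identified. We set $\bar\gamma=\gamma/\int\gamma$ and $\cD_d=\{\bar\gamma:\gamma\in\Gamma_d\}$, and we identify a density with its measure. If $\pi(A)>0$, then $\pi_A=\pi1_A/\pi(A)$. The uniform density on $[0,1]^d$ is $\un_d$, and $\un=\un_1$. Translation is $\tau_vf=f(\cdot-v)$, and $T_\#\mu$ is the image of $\mu$ under $T$. A function is simple if it is Borel and takes finitely many values.

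\section{Background}

\subsection{Divergences for sampling}

\begin{definition}\label{def:div}
A divergence is a family of numbers $D(\mu|\pi)\in[0,\infty)$, given for all $d\ge1$ and all $\mu,\pi\in\cD_d$ with $\mu\ll\pi$, which vanishes exactly when $\mu=\pi$ and satisfies
\begin{itemize}
\item[(D1)] $D(\tau_v\mu|\tau_v\pi)=D(\mu\otimes\un|\pi\otimes\un)=D(\mu|\pi)$ for all $v\in\R^d$;
\item[(D2)] $D(\mu_n|\pi)\to D(\mu|\pi)$ whenever $\mu_n\le(1+\varepsilon_n)\mu$ with $\varepsilon_n\to0$.
\end{itemize}
\end{definition}

The definition covers $f$-divergences and Bregman divergences whose generator is strictly convex and continuous on $[0,\infty)$ (and differentiable on $(0,\infty)$ in the Bregman case). It also covers R\'enyi divergences, Wasserstein distances, and the Gaussian maximum mean discrepancy after rescaling by a constant in each dimension.

For a general $D$ it is not enough to ask that $D(\mu|c\pi)-D(\mu|\pi)$ be independent of $\mu$, since any divergence can be extended to unnormalised targets by normalising them first. What matters is the information available to an algorithm. Evaluations of an unnormalised target on a set $A$ cannot distinguish $\pi$ from $\pi_A$. We therefore say that $D$ \emph{does not need the normalising constant} if
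\begin{itemize}
\item[(N)] for all $\pi$ and $A$ with $\pi(A)>0$, the difference $D(\mu|\pi)-D(\mu|\pi_A)$ is the same for all $\mu\ll\pi_A$.
\end{itemize}
If $D(\mu|\pi)=\int\varphi(\mu(x),\pi(x))dx$ and $\mu\ll\pi_A$, then $D(\mu|\pi)$ and $D(\mu|c\pi_A)$, with $c=\pi(A)$, differ by a term free of $\mu$. For such divergences (N) therefore follows from the condition of \citet{chen} and \citet{crucinio}. The relaxed condition of \citet[Section 4]{crucinio} becomes
\begin{itemize}
\item[(N$'$)] for all $\pi$ and $A$ with $\pi(A)>0$, there are $K>0$ and $K'\in\R$ such that $D(\mu|\pi)=K\,D(\mu|\pi_A)+K'$ for all $\mu\ll\pi_A$.
\end{itemize}
Neither condition refers to a metric. The metric enters through displacement convexity:
\begin{itemize}
\item[(C)] for every $d$, every log-concave $\pi\in\cD_d$ and every 2-Wasserstein geodesic $(\mu_t)$ in $\cD_d$ with $\mu_t\ll\pi$, the function $t\mapsto D(\mu_t|\pi)$ is convex.
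\end{itemize}

\subsection{Risk measures}

Let $\Omega=[0,1]$ with Lebesgue measure.

\begin{definition}
A risk measure is a convex, nondecreasing map $\rho:L^\infty(\Omega)\to\R$ such that $\rho(X)$ depends only on the law of $X$, $\rho(0)=0$, and $\rho(X+c)=\rho(X)+c$ for $c\in\R$.
\end{definition}

We write $\rho_\mu(f)$ for the value of $\rho$ at the law of $f$ under $\mu$, and define
\[
D_\rho(\mu|\pi)=\rho_\mu\big(\log(\mu/\pi)\big).
\]
The basic risk measures are the averages over the upper tail of mass $\lambda\in(0,1]$,
\[
\AV_\lambda(X)=\inf_{c\in\R}\big\{c+\lambda^{-1}\E(X-c)_+\big\}.
\]
We have $\AV_\lambda\ge\AV_1=\E$, and for $\lambda<1$ the infimum is attained at a $(1-\lambda)$-quantile of $X$. Every risk measure has a Kusuoka representation \citep{kusuoka,frittelli,jouini}:
\begin{equation}\label{eq:kusuoka}
\rho(X)=\sup_m\Big\{\int\AV_\lambda(X)\,m(d\lambda)-p(m)\Big\},
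\end{equation}
where $m$ ranges over the probability measures on $(0,1]$ and $p$ takes values in $[0,\infty]$, with $\inf p=0$. In particular $\E X\le\rho(X)\le\operatorname{ess\,sup}X$.

The choice $\rho=\E$ gives KL. The choice $\rho(X)=b^{-1}\log\E e^{bX}$, $b>0$, gives the R\'enyi divergence of order $1+b$, and the essential supremum gives $D_\infty$. A less familiar example is $\rho(X)=\E\log\frac12(e^X+e^{X'})$, where $X'$ is an independent copy of $X$. With $u=\log(\mu/\pi)$ it gives
\begin{equation}\label{eq:two}
D_\rho(\mu|\pi)=\KL(\mu|\pi)+\iint\log\cosh\frac{u(x)-u(x')}2\,\mu(dx)\mu(dx').
\end{equation}
Up to the logarithm of the normalising constant, this has an unbiased estimator that uses two draws from $\mu$ and the values of $\mu$ and of the unnormalised target at those draws.

\section{Main Result}

\begin{theorem}\label{thm:main}
Let $D$ be a divergence satisfying (N) and (C). There are a unique $a>0$ and a unique risk measure $\rho$ such that
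\begin{equation}\label{eq:main}
D(\mu|\pi)=a\,D_\rho(\mu|\pi)
\end{equation}
for all $d$, all log-concave $\pi\in\cD_d$ and all $\mu\in\cD_d$ with $\mu\ll\pi$. Conversely, for every risk measure $\rho$, $D_\rho$ is a divergence which satisfies (N), (C) and the data processing inequality.
\end{theorem}

The converse is proved in Appendix~\ref{app:converse}. For the direct part we first replace $D$ by a free energy $F(\mu,V)$ that sees the potential $V$ only on $S_\mu$. We then show that $F$ depends only on the joint law of $(V,\log\mu)$ under $\mu$. Finally, letting the dimension grow, we show that only the sum $V+\log\mu$ matters.

\emph{In Lemmas~\ref{lem:F}--\ref{lem:R} we assume only (N$'$) and (C)}, so that they can be used again in Section~\ref{sec:alt}. Let $G$ be the group of strictly increasing affine maps of $\R$.

\begin{lemma}\label{lem:F}
There are real numbers $F(\mu,V)$, defined for $\mu\in\cD_d$ and bounded Borel $V:S_\mu\to\R$, with the following properties.
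\begin{itemize}
\item[(F1)] If $\gamma=e^{-V}1_A\in\Gamma_d$, there is $\Psi_\gamma\in G$ with $F(\mu,V)=\Psi_\gamma(D(\mu|\bar\gamma))$ for all $\mu\ll\gamma$.
\item[(F2)] $F(\mu\otimes\un,V)=F(\mu,V)$, where $V$ ignores the new coordinate.
\item[(F3)] $F(\mu,V+s)=\alpha_s(F(\mu,V))$ and $F(\tau_v\mu,\tau_vV)=\theta_v(F(\mu,V))$. Here $\alpha_s,\theta_v\in G$ do not depend on $(\mu,V)$, $\alpha_s$ does not depend on $d$, and $\alpha_{s+s'}=\alpha_s\alpha_{s'}$.
\end{itemize}
Under (N), all these affine maps have slope one.
\end{lemma}

\begin{proof}
If $\gamma'=\gamma1_A\in\Gamma_d$ is a restriction of $\gamma$, condition (N$'$) gives $g(\gamma,\gamma')\in G$ that maps $D(\mu|\bar\gamma')$ to $D(\mu|\bar\gamma)$ for all $\mu\ll\gamma'$. It is unique because $D(\cdot|\bar\gamma')$ takes at least two values. Hence $g(\gamma,\gamma'')=g(\gamma,\gamma')g(\gamma',\gamma'')$ for successive restrictions.

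Call $\gamma_1,\gamma_2$ compatible if they agree where both are positive. In that case set $\delta(\gamma_1,\gamma_2)=g(\gamma,\gamma_1)^{-1}g(\gamma,\gamma_2)$, where both are restrictions of $\gamma$. The value does not depend on $\gamma$, because $\max(\gamma_1,\gamma_2)$ is a restriction of any such $\gamma$. For three pairwise compatible functions we can use a common $\gamma$, so
\begin{equation}\label{eq:cocycle}
\delta(\gamma_1,\gamma_2)\,\delta(\gamma_2,\gamma_3)=\delta(\gamma_1,\gamma_3).
\end{equation}
For arbitrary $\gamma_1,\gamma_2$, choose $\zeta\in\Gamma_d$ whose support is disjoint from both, and set $\delta(\gamma_1,\gamma_2)=\delta(\gamma_1,\zeta)\delta(\zeta,\gamma_2)$. By \eqref{eq:cocycle}, two choices of $\zeta$ with disjoint supports give the same value. Any two choices can be compared through a third. This definition extends the previous one, and \eqref{eq:cocycle} now holds for all triples.

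Let $\Psi_\gamma=\delta(\un_d,\gamma)$, and put $F(\mu,V)=\Psi_\gamma(D(\mu|\bar\gamma))$ for any $\gamma\in\Gamma_d$ that equals $e^{-V}$ on $S_\mu$. The value is unchanged if $\gamma$ is replaced by $\gamma'=\gamma1_{S_\mu}$, since $\Psi_{\gamma'}=\Psi_\gamma\,g(\gamma,\gamma')$. So $F$ is well defined and (F1) holds.

By uniqueness and (D1), $g$ is unchanged when both arguments are multiplied by a constant, translated, or tensored with $\un$. The same is then true of $\delta$. Together with \eqref{eq:cocycle} this gives (F2) and (F3), with $\alpha_s=\delta(\un_d,e^{-s}\un_d)$ and $\theta_v=\delta(\un_d,\tau_v\un_d)$. Under (N), every $g$ has slope one.
\end{proof}

By (F1) and (D2), $F(\mu_n,V)\to F(\mu,V)$ whenever $\mu_n\le(1+o(1))\mu$. We refer to this as \emph{continuity}. Since $D(\cdot|\pi)$ is smallest at $\pi$, we also have
\begin{equation}\label{eq:min}
F(\mu,V)\le F(\mu',V)\qquad\text{if $\mu\propto e^{-V}$ on $S_\mu$ and $\mu'\ll\mu$.}
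\end{equation}
From now on, a \emph{convex potential} is a convex function on a convex set $C$ that is bounded on bounded subsets of $C$. We call $(\mu,V)$ a \emph{convex pair} if $V$ is a convex potential and $S_\mu\subset C$. Applying (C) to $e^{-V}$ restricted to a large ball, we see that $F(\cdot,V)$ is convex along geodesics in $\cD_d$ carried by $C$. The next lemma extends this to certain curves that are not geodesics.

\begin{lemma}\label{lem:pieces}
Let $V$ be a convex potential on $C$, let $\mu\in\cD_d$, and let $P_1,\dots,P_N$ be a Borel partition of $S_\mu$. For $t\in[0,1]$ let $T_t:S_\mu\to C$ be injective, with $T_t(x)=\Lambda_i(t)x+h_i(t)$ on $P_i$. Assume that each $\Lambda_i(t)$ is diagonal and positive definite, and that $\Lambda_i$ and $h_i$ are affine in $t$. Then $t\mapsto F((T_t)_\#\mu,V)$ is convex.
\end{lemma}

\begin{proof}
Take compact sets $Q_i\subset P_i$ and let $Q=\bigcup_iQ_i$. We have $(T_t)_\#\mu_Q\le(T_t)_\#\mu/\mu(Q)$, and $\mu(Q)$ can be made arbitrarily close to one. By continuity it suffices to prove the claim for $\mu_Q$.

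Fix $t_0$. The compact sets $T_{t_0}Q_i$ are disjoint. Choose $\chi_i\in C_c^\infty(\R^d)$ with disjoint supports, such that $\chi_i=1$ near $T_{t_0}Q_i$. For $s,t$ close to $t_0$, the map $T_tT_s^{-1}$ equals $\mathrm{id}+\nabla q_i$ on $T_sQ_i$, where $q_i$ is a quadratic polynomial with coefficients of size $O(|t-s|)$. The function $|x|^2/2+\sum_i\chi_iq_i$ is then convex, and its gradient on $T_sQ$ is $T_tT_s^{-1}$. So this map is optimal. Since $T_r$ is affine in $r$, the curve $((T_r)_\#\mu_Q)_{s\le r\le t}$ is a geodesic. The function in the statement is thus convex near every $t_0$, and therefore convex.
\end{proof}

We shall use the following elementary fact twice.
\begin{itemize}
\item[(E)] Let $f$ be finite and convex on an open convex set $\Theta\subset\R^n$ with $\Theta+\R v=\Theta$. If $f$ is bounded above on one line $\xi_0+\R v$ in $\Theta$, then it is constant on every parallel line in $\Theta$.
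\end{itemize}
To see this, write $\xi+tv=(1-\lambda)\frac{\xi-\lambda\xi_0}{1-\lambda}+\lambda(\xi_0+tv/\lambda)$ and let $\lambda\downarrow0$. This gives $f(\xi+tv)\le f(\xi)$ for all $\xi$ and $t$.

\begin{lemma}\label{lem:shear}
Split the coordinates, in any order, into two nonempty groups $x$ and $y$. Let $V=V(x)$ be a convex potential on $C$, and let $\mu\in\cD_d$ be carried by $\{x\in C\}$. If $T(x,y)=(x,y+h(x))$ with $h$ simple, then $F(T_\#\mu,V)=F(\mu,V)$.
\end{lemma}

\begin{proof}
Choose $B$ with $0<\mu(x\in B)<1$. The map $T$ is the composition of the shears by $h1_B$ and $h1_{B^c}$, and both preserve the law of $x$. We may therefore assume that $h=0$ on a set $B$ with $\mu(x\in B)>0$.

Let $u=V+\log\mu$. The densities $\mu_n\propto e^{\lfloor nu\rfloor/n-V}1_{S_\mu}$ satisfy $\mu_n\le e^{1/n}\mu$ and $T_\#\mu_n\le e^{1/n}T_\#\mu$. By continuity we may also assume that $u$ is simple.

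Add a coordinate $z$ and define, on $S_\mu\times[0,1]$,
\[
T_{t,s}(x,y,z)=\big(x,\ y+th(x),\ (1-s+se^{u(x,y)})z\big).
\]
Here $t\in\R$, and $s$ lies in an open interval containing $[0,1]$ on which all the factors $1-s+se^u$ are positive. These maps are injective. By Lemma~\ref{lem:pieces}, $f(t,s)=F((T_{t,s})_\#(\mu\otimes\un),V)$ is convex.

At $s=1$ the image density is $\mu e^{-u}=e^{-V}$ on its support. The part of this support that lies over $B$ does not depend on $t$. By \eqref{eq:min}, $f(t,1)$ is bounded above. Fact (E) gives $f(1,0)=f(0,0)$, which is the claim by (F2).
\end{proof}

We can now identify the maps in (F3). Apply Lemma~\ref{lem:shear} to $\mu\otimes\un$, with $x$ the added coordinate, $V=0$ and $h\equiv v$. This gives $F(\tau_v\mu,0)=F(\mu,0)$ for all $\mu$. As $F(\cdot,0)$ takes at least two values, $\theta_v$ is the identity.

Next take $d=1$ and $V(y)=y$. Then $\alpha_s(F(\mu,V))=F(\tau_s\mu,V)$ is convex in $s$, hence continuous. Using two values of $F(\cdot,V)$, we see that $s\mapsto\alpha_s$ is a continuous homomorphism into $G$. Its slope is $e^{bs}$ for some $b\in\R$. If $b=0$, then $\alpha_s(r)=r+as$ for some $a\in\R$. If $b\ne0$, the unique fixed point of $\alpha_1$ is fixed by every $\alpha_s$, and we subtract it from $F$. In both cases
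\begin{equation}\label{eq:alpha}
\alpha_s(r)=e^{bs}r+as,\qquad ab=0,
\end{equation}
and $b=0$ under (N).

\begin{lemma}\label{lem:compare}
Let $(\mu,V)$ and $(\mu',V')$ be convex pairs, possibly in different dimensions. Suppose there is a coupling $(X,X')$ of $\mu$ and $\mu'$ such that $\mu(X)=\mu'(X')$ and $V(X)\le V'(X')$ almost surely. Then $F(\mu,V)\le F(\mu',V')$.
\end{lemma}

\begin{proof}
By (F2) we may assume that the dimensions agree. Replace $\mu$ by $\mu_n\propto e^{\lfloor n\log\mu\rfloor/n}1_{S_\mu}$, and $\mu'$ by the analogous $\mu'_n$. The hypothesis persists, because the coupling can be reweighted by a function of the common value $\mu(X)=\mu'(X')$. By continuity we may therefore assume that $\mu$ and $\mu'$ are simple.

\paragraph*{Step 1: lifting to a linear potential.}
For simple $h:\R^d\to\R$, let $\mu^h(x,y)=\mu(x)\un(y-h(x))$ on $\R^{d+1}$. We claim that, for $\varepsilon>0$,
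\begin{align}
F(\mu,V)&\le F(\mu^h,\varepsilon y)&&\text{if }\varepsilon h\ge V\text{ on }S_\mu,\label{eq:lift1}\\
F(\mu,V)&=\lim_{\varepsilon\to0}F(\mu^{h_\varepsilon},\varepsilon y)&&\text{where }h_\varepsilon=\lceil V/\varepsilon\rceil1_{S_\mu}.\label{eq:lift2}
\end{align}
Let $\varepsilon h\ge V$ on $S_\mu$. The potential $U(x,y)=\max(V(x),\varepsilon y)$ is convex, so $H(s)=F(\mu^{h+s},U)$ is convex in $s$.

If $\varepsilon(h+s+1)\le V$ on $S_\mu$, then $U=V$ on the support of $\mu^{h+s}$. In that case $H(s)=F(\mu,V)$, by Lemma~\ref{lem:shear} and (F2). If $s\ge0$, then $U=\varepsilon y$ on the support, and $H(s)=\alpha_{\varepsilon s}(F(\mu^h,\varepsilon y))$.

A convex function that is constant near $-\infty$ is nondecreasing, which proves \eqref{eq:lift1}. For $h=h_\varepsilon$ we have $H(-2)=F(\mu,V)$. The inequality $2H(0)\le H(-2)+H(2)$ then reads
\[
(2-e^{2b\varepsilon})H(0)\le F(\mu,V)+2a\varepsilon .
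\]
Together with \eqref{eq:lift1}, this proves \eqref{eq:lift2}.

\paragraph*{Step 2: matching the two lifts.}
Let $h'=\lceil V'/\varepsilon\rceil1_{S_{\mu'}}$. Split each cell $\{\mu=c,\ h_\varepsilon=j\}$ into Borel sets indexed by $j'\ge j$, whose $\mu$-masses are
\[
\mathbb P\big(\mu(X)=c,\ h_\varepsilon(X)=j,\ h'(X')=j'\big).
\]
Put $h=j'$ on the set with index $j'$. Then $\varepsilon h\ge V$ on $S_\mu$. Moreover, for each $c>0$ and $j'$, the sets $\{\mu=c,\,h=j'\}$ and $\{\mu'=c,\,h'=j'\}$ have the same Lebesgue measure.

Two bounded Borel sets $A,A'$ of equal measure can be cut, up to null sets, into countably many pieces that match by translations. Indeed, $\int|A\cap(A'-v)|\,dv=|A|^2$. So some $v$ matches a piece of measure at least $\kappa|A|^2$, where $\kappa>0$ depends only on a ball containing both sets. Remove this piece and repeat; the remaining measure tends to zero.

We obtain partitions $(P_i)_{i\ge1}$ of $S_\mu$ and $(P_i+v_i)_{i\ge1}$ of $S_{\mu'}$, up to null sets, with $\mu'(x+v_i)=\mu(x)$ and $h'(x+v_i)=h(x)$ on $P_i$. Let $A_N=\bigcup_{i\le N}P_i$ and $A_N'=\bigcup_{i\le N}(P_i+v_i)$. Add a coordinate $z$, and apply the following three shears in turn, with $i\le N$:
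\[
z\mapsto z+2i\ \text{ if }x\in P_i,\qquad
x\mapsto x+v_i\ \text{ if }z\in[2i,2i+1],\qquad
z\mapsto z-2i\ \text{ if }x\in P_i+v_i .
\]
They carry $(\mu_{A_N})^h\otimes\un$ to $(\mu'_{A'_N})^{h'}\otimes\un$. None of them moves $y$, so Lemma~\ref{lem:shear} applies with the potential $\varepsilon y$. Letting $N\to\infty$ and using \eqref{eq:lift1}, we get
\[
F(\mu,V)\le F(\mu^h,\varepsilon y)=F((\mu')^{h'},\varepsilon y).
\]
Now let $\varepsilon\to0$ and apply \eqref{eq:lift2} to $(\mu',V')$.
\end{proof}

Write $r\approx_\eta r'$ if $\alpha_{-\eta}(r')\le r\le\alpha_\eta(r')$. Lemma~\ref{lem:compare} and (F3) show that, for convex pairs,
\begin{equation}\label{eq:lip}
F(\mu,V)\approx_\eta F(\mu',V')\quad\text{if }\mu(X)=\mu'(X')\text{ and }|V(X)-V'(X')|\le\eta\text{ for some coupling.}
\end{equation}
In particular, $F(\mu,V)$ depends only on the joint law of $(V,\log\mu)$ under $\mu$.

\begin{lemma}\label{lem:R}
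There is a convex, nondecreasing, law-invariant map $R:L^\infty(\Omega)\to\R$, with $R(X+s)=\alpha_s(R(X))$, such that $F(\mu,V)=R_\mu(V+\log\mu)$ for every convex pair.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and let $\nu_\varepsilon(y)\propto e^{-\varepsilon y}\un(y)$. For simple functions $W,L$ on $\Omega$ and $k\ge1$, let $m^k_{W,L}$ be the image of $\un\otimes\nu_\varepsilon\otimes\un_k$ under
\[
(\omega,y,z)\mapsto\big(\omega,\ y+W(\omega)/\varepsilon,\ e^{-L(\omega)/k}z\big).
\]
Under $m^k_{W,L}$, the pair $(\varepsilon y,\log m^k_{W,L})$ has the law of
\[
\big(W+\varepsilon Y,\ L+\log\nu_\varepsilon(Y)\big),\qquad Y\sim\nu_\varepsilon\text{ independent of }(W,L).
\]
By Lemma~\ref{lem:compare}, $\Phi_\varepsilon(W,L)=F(m^k_{W,L},\varepsilon y)$ \emph{does not depend on $k$}. It depends only on the law of $(W,L)$, it is nondecreasing in $W$, and $\Phi_\varepsilon(W+s,L)=\alpha_s(\Phi_\varepsilon(W,L))$.

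\paragraph*{Step 1: convexity.}
Restrict to functions that are constant on the cells of a fixed finite partition of $\Omega$. By Lemma~\ref{lem:pieces}, $\Phi_\varepsilon$ is a convex function of $(W,e^{-L/k})$ for every $k$. In particular it is continuous on this finite-dimensional space, and
\[
\Phi_\varepsilon\Big((1-t)W_0+tW_1,\ -k\log\big((1-t)e^{-L_0/k}+te^{-L_1/k}\big)\Big)\le(1-t)\Phi_\varepsilon(W_0,L_0)+t\Phi_\varepsilon(W_1,L_1).
\]
As $k\to\infty$, the second argument on the left tends to $(1-t)L_0+tL_1$. So $\Phi_\varepsilon$ is convex in $(W,L)$.

\paragraph*{Step 2: only $W+L$ matters.}
Suppose that $W$ vanishes on a set $B$ of positive measure. For every $t\in\R$, the density $m^1_{tW,-tW}$ is proportional to $e^{-\varepsilon y}$ on its support, and this support contains $B\times[0,1]^2$. By \eqref{eq:min}, $\Phi_\varepsilon(tW,-tW)$ is bounded above in $t$. By (E), $\Phi_\varepsilon$ is unchanged when $(W,-W)$ is added to its argument. Every simple function is a sum of two such functions $W$. Hence
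\[
\Phi_\varepsilon(W,L)=R_\varepsilon(W+L),\qquad\text{where }R_\varepsilon(X)=\Phi_\varepsilon(X,0)=\Phi_\varepsilon(0,X).
\]

\paragraph*{Step 3: the limit $\varepsilon\to0$.}
For simple $L$, let $\mu_L(\omega,z)=\un(\omega)e^{L(\omega)}\un(e^{L(\omega)}z)$. By \eqref{eq:lip}, $R_\varepsilon(L)\approx_\varepsilon F(\mu_L\otimes\nu_\varepsilon,0)$. Since $\nu_\varepsilon\le e^\varepsilon\un$, continuity and (F2) give
\[
R_\varepsilon(L)\to F(\mu_L,0)=:R(L).
\]
On simple functions, $R$ inherits the properties in the statement from $R_\varepsilon$. They imply $R(X)\approx_\eta R(X')$ whenever $\|X-X'\|_\infty\le\eta$. So $R$ extends continuously to $L^\infty(\Omega)$ with the same properties.

Finally, let $(\mu,V)$ be a convex pair. Partition $S_\mu$ into finitely many cells on which $V$ and $\log\mu$ oscillate by at most $1/n$. Let $\mu_n$ and $V_n$ be the Lebesgue averages of $\mu$ and $V$ over the cells. Then $\mu_n\le e^{1/n}\mu$, and each cell has the same mass under $\mu_n$ as under $\mu$. Choose $(W,L)$ on $\Omega$ with the law of $(V_n,\log\mu_n)$ under $\mu_n$. By \eqref{eq:lip},
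\[
F(\mu_n\otimes\nu_\varepsilon,V)\approx_{1/n+\varepsilon}\Phi_\varepsilon(W,L)=R_\varepsilon(W+L).
\]
Letting $\varepsilon\to0$ gives $F(\mu_n,V)\approx_{1/n}R_\mu(V_n+\log\mu_n)$. As $n\to\infty$, $V_n+\log\mu_n$ converges uniformly to $V+\log\mu$, and $F(\mu_n,V)\to F(\mu,V)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, direct part]
Let $\pi$ be log-concave and $V=-\log\pi$. By (F1), Lemma~\ref{lem:R} and $D(\pi|\pi)=0$,
\begin{equation}\label{eq:DR}
D(\mu|\pi)=K(\pi)\big(R_\mu(\log(\mu/\pi))-R(0)\big),
\end{equation}
where $1/K(\pi)>0$ is the slope of $\Psi_\pi$. In particular $R$ is not constant. Being nondecreasing, it is then not constant on the constant functions either.

Under (N) we have $K(\pi)=1$ and $R(X+s)=R(X)+as$. Hence $a>0$, and $\rho=(R-R(0))/a$ is a risk measure that satisfies \eqref{eq:main}.

The constant $a$ is determined by $D(\pi_A|\pi)=-a\log\pi(A)$. Up to an additive constant, every simple random variable has the law of $\log(\mu/\un)$ under some $\mu\ll\un$. So $\rho$ is determined as well.
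\end{proof}

\begin{corollary}\label{cor:main}
Let $D$ be a divergence satisfying (N) and (C), and let $a$ be as in Theorem~\ref{thm:main}.
\begin{itemize}
\item[(i)] On log-concave targets, $a\KL\le D\le aD_\infty$ and $D(\pi_A|\pi)=-a\log\pi(A)$.
\item[(ii)] If $\mu\mapsto D(\mu|\un)$ is convex under mixtures, then $D=a\KL$ on all log-concave targets.
\item[(iii)] If $D$ satisfies the data processing inequality, then \eqref{eq:main} holds for all targets in $\cD_d$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from $\E\le\rho\le\operatorname{ess\,sup}$.

For (ii), let $X$ take the values $x_i$ with probabilities $w_i>0$, $i\le N$, and let $t\ge1$. For large $c$ there are disjoint intervals $A_i\subset[0,1]$ of lengths $w_ie^{-tx_i-c}$. Take $\pi=\un$ and $\mu=\sum_iw_i\pi_{A_i}$. Then $\log(\mu/\pi)$ has the law of $tX+c$. The inequality $D(\mu|\pi)\le\sum_iw_iD(\pi_{A_i}|\pi)$ becomes
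\[
\rho(tX)\le t\,\E X-\sum_iw_i\log w_i .
\]
Convexity and $\rho(0)=0$ give $\rho(X)\le\rho(tX)/t$. Letting $t\to\infty$ we get $\rho(X)\le\E X$, so $\rho=\E$.

For (iii), there is an isomorphism $T$ of measure spaces, modulo null sets, with $T_\#\pi=\un$. The density of $T_\#\mu$ is $(\mu/\pi)\circ T^{-1}$, which lies in $\cD_1$. Data processing for $T$ and $T^{-1}$ gives $D(\mu|\pi)=D(T_\#\mu|\un)=aD_\rho(\mu|\pi)$.
\end{proof}

\begin{remark}
Bounded support is not a serious restriction on the target. Suppose that $D$ is also defined, and satisfies (N), for a target $\pi\propto e^{-V}$ with $V:\R^d\to\R$ convex. Taking $A$ to be a large ball shows that $D(\cdot|\pi)-aD_\rho(\cdot|\pi)$ is constant on $\cD_d$.
\end{remark}

\begin{remark}
Consider an evidence lower bound $\mathcal L(\mu,\gamma)=\log\int\gamma-D(\mu|\bar\gamma)$, where $D$ is a divergence and $\mathcal L$ uses $\gamma$ only on $S_\mu$. Then (N) holds and $D(\pi_A|\pi)=-\log\pi(A)$. If $\mathcal L$ is displacement concave for all log-concave targets in all dimensions, Corollary~\ref{cor:main}(i) applies with $a=1$. So on these targets $\mathcal L$ is never tighter than the usual bound based on KL. Any bound of this kind that improves on the usual one at some log-concave target, such as that of \citet{burda}, must lose this concavity.
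\end{remark}

Each member of the family generates a convergent flow. Formula \eqref{eq:kusuoka} defines $D_\rho(\mu|\pi)\in[0,\infty]$ for all probability measures $\mu\ll\pi$, and we set $D_\rho=\infty$ otherwise. Let $\cP_2(\R^d)$ be the space of probability measures with finite second moment, with the Wasserstein distance $W_2$.

\begin{proposition}\label{prop:flow}
Let $\pi$ be any log-concave probability density on $\R^d$, and let $\rho$ be a risk measure. Then $D_\rho(\cdot|\pi)$ is lower semicontinuous on $\cP_2(\R^d)$ and convex along generalised geodesics with base in its domain. From every $\mu_0$ in the closure of its domain it has a unique Wasserstein gradient flow, in the sense of evolution variational inequalities, and
\[
\KL(\mu_t|\pi)\le D_\rho(\mu_t|\pi)\le\frac{W_2^2(\mu_0,\pi)}{2t}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:converse}. For $D_\infty$, the proposition gives $\mu_t\le\exp(W_2^2(\mu_0,\pi)/2t)\,\pi$ everywhere. The KL flow has no such bound: for a Gaussian target and a translated initial condition, $\mu_t/\pi$ is unbounded at all times.

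\section{Alternative Conditions}\label{sec:alt}

We first allow the normalising constant to change the speed of the flow by a constant factor. Let $\varphi_0(r)=r$, and let $\varphi_b(r)=e^{br}-1$ for $b>0$.

\begin{theorem}\label{thm:relaxed}
Let $D$ be a divergence satisfying (N$'$) and (C). There are $b\ge0$, a risk measure $\rho$ and numbers $K(\pi)>0$ such that
\[
D(\mu|\pi)=K(\pi)\,\varphi_b\big(D_\rho(\mu|\pi)\big)
\]
for all $d$, all log-concave $\pi\in\cD_d$ and all $\mu\in\cD_d$ with $\mu\ll\pi$. Conversely, every $\varphi_b\circ D_\rho$ is a divergence satisfying (N$'$) and (C).
\end{theorem}

\begin{proof}
Identity \eqref{eq:DR} used only (N$'$) and (C). If $b=0$ in \eqref{eq:alpha}, we conclude as for Theorem~\ref{thm:main}.

Otherwise $R(s)=e^{bs}R(0)$ for $s\in\R$. This function is convex, nondecreasing and not constant, so $R(0)>0$ and $b>0$. By monotonicity $R>0$, and we may put $\rho=b^{-1}\log(R/R(0))$. This map is nondecreasing and law invariant, with $\rho(0)=0$ and $\rho(X+s)=\rho(X)+s$. The set $\{\rho\le0\}=\{R\le R(0)\}$ is convex and contains $X-\rho(X)$ for every $X$. Taking convex combinations of $X-\rho(X)$ and $X'-\rho(X')$ shows that $\rho$ is convex. Now \eqref{eq:DR} is the claim, after absorbing $R(0)$ into $K(\pi)$.

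The converse follows from Theorem~\ref{thm:main}, because $\varphi_b$ is convex and increasing and $D_\rho(\mu|\pi)=D_\rho(\mu|\pi_A)-\log\pi(A)$ for $\mu\ll\pi_A$.
\end{proof}

The power divergences $\int\mu^{1+b}\pi^{-b}-1$ found by \citet[Section 4]{crucinio} correspond to $\rho(X)=b^{-1}\log\E e^{bX}$. Under (C) and on log-concave targets, Theorem~\ref{thm:relaxed} shows that the relaxed condition yields only increasing transformations of the divergences in Theorem~\ref{thm:main}.

Neither (N) nor (C) can be dropped from Theorem~\ref{thm:main}. The divergence $\KL(\mu|\pi)+|\int x\,d(\mu-\pi)|^2$ satisfies (C), but it is not a function of the law of $\log(\mu/\pi)$. R\'enyi divergences of order less than one satisfy (N), but violate Corollary~\ref{cor:main}(i). The next result shows that the use of all dimensions, and the restriction to log-concave targets in the conclusion, are also necessary.

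\begin{proposition}\label{prop:sharp}
(i) For every $n$, there is a divergence that satisfies (N), satisfies (C) in all dimensions $d\le n$, and violates \eqref{eq:main} on log-concave targets in dimension one, for every $a$ and $\rho$.

(ii) There is a divergence that satisfies (N) and (C), equals KL on log-concave targets, and differs from KL on some other targets.
\end{proposition}

\begin{proof}
(i) Take $\beta\in(0,1)$ with $\beta\ge1-1/n$. Consider the $\gamma$-divergence \citep{fujisawa}, here with an exponent below one:
\[
D(\mu|\pi)=\frac{\beta}{1-\beta}\log\int_{S_\mu}\mu\,\pi^{\beta-1}-\frac1{1-\beta}\log\int\mu^\beta+\log\int\pi^\beta .
\]
By H\"older's inequality it is nonnegative and vanishes only at $\mu=\pi$. Conditions (D1), (D2) and (N) are immediate.

Let $\pi=e^{-V}$ be log-concave and let $(T_t)_\#\mu_0$ be a geodesic. The first term is a positive multiple of $\log\int e^{(1-\beta)V\circ T_t}d\mu_0$, which is convex in $t$. For $d\le n$, $\int\mu^\beta$ is concave along geodesics \citep{mccann}, so the second term is convex too. However, $D(\pi_A|\pi)=-\log(\int_A\pi^\beta/\int\pi^\beta)$, and this is not a function of $\pi(A)$ when $\pi$ is not uniform.

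(ii) Let $N(\mu,\pi)=\inf_W\int\min(1,|W+\log\pi|)\,d\mu$, where the infimum is over convex $W:\R^d\to\R$. Set
\[
D(\mu|\pi)=\KL(\mu|\pi)+N(\mu,\pi)\operatorname{Var}_\mu\big(\log(\mu/\pi)\big).
\]
The added term is unchanged when $\pi$ is replaced by $\pi_A$, which gives (N). Restricting $W$ to slices gives (D1). Condition (D2) holds because $N$ is Lipschitz in total variation and $r\log^2r$ extends continuously to $r=0$. Finally, $N=0$ if $\pi$ is log-concave, whereas $N(\un,\pi)>0$ if $\log\pi$ is strictly convex on $S_\pi=[0,1]$.
\end{proof}

The kernel Stein discrepancy and the Fisher divergence are not covered by Definition~\ref{def:div}, since they are not divergences between discontinuous densities. \citet{korba} found obstructions to strong convexity of the former near the target. A variant of the first step of Lemma~\ref{lem:compare} rules out convexity for every translation-invariant discrepancy of this type, in any fixed dimension.

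\begin{proposition}\label{prop:score}
Let $\mu$ be a compactly supported probability measure on $\R^d$. Suppose that $S(\nu|\pi)\in\R$ is defined for all translates $\nu$ of $\mu$ and all probability densities $\pi\propto e^{-V}$ with $V:\R^d\to\R$ convex. Assume that $S(\tau_v\nu|\tau_v\pi)=S(\nu|\pi)$, and that $S(\nu|\pi)=S(\nu|\pi')$ whenever $\pi\propto\pi'$ on a neighbourhood of the support of $\nu$. If $v\mapsto S(\tau_v\mu|\pi)$ is convex for every such $\pi$, then $S(\mu|\pi)$ does not depend on $\pi$.
\end{proposition}

\begin{proof}
Let $\pi\propto e^{-V}$, and let $B$ be a cube whose interior contains the support of $\mu$. Extend $V|_B$ to a Lipschitz convex function $\tilde V$ on $\R^d$. For any sufficiently large $M$, choose $c$ so that $U=\max(\tilde V,M\|x\|_\infty-c)$ equals $V$ on $B$. Let $\pi'\propto e^{-U}$.

For large $|t|$ we have $U=M|x_1|-c$ on $B+te_1$. So the convex function $t\mapsto S(\tau_{te_1}\mu|\pi')$ is constant near $+\infty$ and near $-\infty$, and hence constant. At $t=0$ it equals $S(\mu|\pi)$. Near $+\infty$ its value depends only on $\mu$ and $M$. The same $M$ can be used for any two targets.
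\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} describes how much freedom remains once we require a divergence to ignore the normalising constant and to be displacement convex for log-concave targets in every dimension. Within Definition~\ref{def:div} and on those targets, we may choose a risk measure and a scale, and nothing else. KL is far from unique, as \eqref{eq:two} shows. However, the alternatives all differ from it in the same direction. They give more weight to regions where $\mu$ has too much mass, and they all charge $-a\log(1-p)$ for discarding a region of target mass $p$. The stronger penalty on missed mass that often motivates other divergences cannot be combined with these two properties.

A formal computation, which we have not used, suggests the shape of the new flows. If $q$ is the derivative of $\rho_\mu$ at $\log(\mu/\pi)$, then $q\ge0$ and $\int q\,d\mu=1$. The Wasserstein flow for $\pi\propto e^{-V}$ is then $\partial_t\mu=\Delta(q\mu)+\nabla\cdot(q\mu\nabla V)$. This is the Langevin diffusion run at a state-dependent speed with mean one. A related reweighting appears for $f$-divergences \citep{wang}. The speed depends on the density of $\mu$, and we make no claim that these flows can be simulated as cheaply as the KL flow.

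Two questions remain open. One is the classification in a fixed dimension, where Proposition~\ref{prop:sharp} shows that further divergences appear. The other is whether (N$'$) can be weakened so that $D(\cdot|\pi)$ is an arbitrary increasing function of $D(\cdot|\pi_A)$.

\appendix
\section{Properties of $D_\rho$}\label{app:converse}

We prove the converse part of Theorem~\ref{thm:main} and Proposition~\ref{prop:flow}. For probability measures $\mu\ll\pi$ let $u=\log(d\mu/d\pi)$. Since $\mu(u\le c)\le e^c$, the negative part of $u$ is $\mu$-integrable. Define
\begin{equation}\label{eq:Alambda}
A_\lambda(\mu|\pi)=(\AV_\lambda)_\mu(u)=\inf_{c\in\R}\Big\{c+\lambda^{-1}\int f_c\Big(\frac{d\mu}{d\pi}\Big)d\pi\Big\},\qquad f_c(r)=r(\log r-c)_+ ,
\end{equation}
and set $A_\lambda=\infty$ if $\mu\not\ll\pi$. Then $A_\lambda\ge A_1=\KL$ and $D_\rho=\sup_m\{\int A_\lambda\,m(d\lambda)-p(m)\}$. Hence $D_\rho\ge\KL$, and $D_\rho$ vanishes exactly when $\mu=\pi$. It is finite when $\mu,\pi\in\cD_d$ and $\mu\ll\pi$, because $u$ is then bounded. Condition (D1) is clear. Condition (N) holds because replacing $\pi$ by $\pi_A$ adds the constant $\log\pi(A)$ to $u$.

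\paragraph*{Data processing.}
Each $f_c$ is convex. So the integral in \eqref{eq:Alambda} does not increase when the same Markov kernel is applied to $\mu$ and $\pi$. The same follows for $A_\lambda$ and for $D_\rho$.

\paragraph*{Lower semicontinuity.}
Each $f_c$ is also continuous and superlinear. So the integral in \eqref{eq:Alambda} is weakly lower semicontinuous in $\mu$, as is KL \citep[Lemma 9.4.3]{ags}.

For $\lambda<1$ the infimum in \eqref{eq:Alambda} is attained at a $(1-\lambda)$-quantile $c$, which satisfies $\log(1-\lambda)\le c\le A_\lambda(\mu|\pi)$. The expression being minimised is $\lambda^{-1}$-Lipschitz in $c$. If $\mu_n\to\mu$ weakly and $A_\lambda(\mu_n|\pi)$ is bounded, the minimisers $c_n$ are therefore bounded. Passing to convergent subsequences gives $A_\lambda(\mu|\pi)\le\liminf_nA_\lambda(\mu_n|\pi)$. Fatou's lemma and the supremum over $m$ then show that $D_\rho(\cdot|\pi)$ is weakly lower semicontinuous.

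\paragraph*{Condition (D2).}
Let $|u|\le M$ on $S_\mu$ and $\mu_n\le(1+\varepsilon_n)\mu$. Take a minimiser $c\in[-M,M]$ in \eqref{eq:Alambda} for $\mu$; when $\lambda=1$, $c=-M$ is one. Since $\log(\mu_n/\pi)\le u+\varepsilon_n$, using $c+\varepsilon_n$ for $\mu_n$ gives
\[
A_\lambda(\mu_n|\pi)\le c+\varepsilon_n+(1+\varepsilon_n)\big(A_\lambda(\mu|\pi)-c\big)\le A_\lambda(\mu|\pi)+(1+2M)\varepsilon_n .
\]
This bound is uniform in $\lambda$, so $\limsup_nD_\rho(\mu_n|\pi)\le D_\rho(\mu|\pi)$. As $\mu_n\to\mu$ in total variation, lower semicontinuity gives the reverse inequality.

\paragraph*{Convexity.}
Let $\pi=e^{-V}$ be log-concave. Let $\sigma,\mu_0,\mu_1\in\cP_2(\R^d)$ have densities, with $\mu_0,\mu_1\ll\pi$, and let $T_0,T_1$ be the optimal maps from $\sigma$ to $\mu_0,\mu_1$. The generalised geodesic with base $\sigma$ is $\mu_t=(T_t)_\#\sigma$, where $T_t=(1-t)T_0+tT_1$. The matrices $\nabla T_t$ are symmetric and positive definite $\sigma$-almost everywhere, and $\mu_t$ has a density satisfying $\mu_t(T_t)\det\nabla T_t=\sigma$; see \citet{mccann} and \citet[Section 9.3]{ags}. Write $u_t=\log(\mu_t/\pi)$. By concavity of $\log\det$ and convexity of $V$,
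\[
u_t\circ T_t=\log\sigma-\log\det\nabla T_t+V\circ T_t\le(1-t)\,u_0\circ T_0+t\,u_1\circ T_1 .
\]
The law of $u_t\circ T_t$ under $\sigma$ is the law of $u_t$ under $\mu_t$. Each $\AV_\lambda$ is nondecreasing and convex, so
\[
D_\rho(\mu_t|\pi)\le(1-t)D_\rho(\mu_0|\pi)+tD_\rho(\mu_1|\pi).
\]
Taking $\sigma=\mu_0$, on every subinterval of a geodesic, gives (C).

\paragraph*{The flow.}
By \citet[Lemma 9.2.7 and Theorem 4.0.4]{ags}, a proper, nonnegative, lower semicontinuous functional $\mathcal F$ on $\cP_2(\R^d)$ that is convex along generalised geodesics with base in its domain has a unique gradient flow from each point in the closure of its domain. This flow satisfies $\mathcal F(\mu_t)\le\mathcal F(\nu)+W_2^2(\mu_0,\nu)/2t$ for all $\nu$. Taking $\mathcal F=D_\rho(\cdot|\pi)$ and $\nu=\pi$ proves Proposition~\ref{prop:flow}.

\end{document}
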